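# The Price of Square-Error Optimality in Consistent Distributed Kalman Filters under Unknown Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** ECO-DKF was proposed as a stable distributed Kalman filter that, when certified, minimises the square error at every instant under unknown correlations. We study how far these two goals can be combined when the error is taken in the worst case over the correlations. We consider linear filters that store a consistent covariance, equal to the Kalman covariance whenever one available prediction dominates the others. ECO-DKF is such a filter, and it is optimal only at those dominated steps. This cannot be repaired. On a time-triggered, network-observable tree with a planar state, every filter of the class that is optimal at all steps diverges exponentially. On a second fixed time-triggered network, every filter of the class that stays within a factor $1+\varepsilon$ of optimality has peak mean square error at least $1/(200\varepsilon)$. This order is exact. We give a local, certifiable filter that stays within the factor $1+\varepsilon$ and has error $O(1/\varepsilon)$ on each network-observable, periodically jointly connected network whose dynamics satisfy $\operatorname{rank}A^2=\operatorname{rank}A$.

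**Index Terms.** Certifiability, distributed systems, Kalman filter, lower bounds, minimax fusion.

## I. Introduction

In the Kalman Filter (KF) [1], minimising the error at each instant also produces a stable estimator. Sebastián, Montijano and Sagüés [2], [3] ask for the same combination in a Distributed Kalman Filter (DKF). Their nodes store one estimate, use one-hop messages, and do not know how their errors are correlated. Their solution, ECO-DKF, fuses predictions through an outer Löwner-John ellipsoid and tests the result with a certificate. We ask whether any filter can meet their specification.

Regarding optimality, the exact gains of a DKF depend on cross-covariances that are costly to track [4]. Covariance Intersection (CI) [5] avoids them. It gives the best covariance *bound* for two estimates, although not always for more [6]. The square error itself is a different objective. Gao, Li and Song [7] and Leonardos and Daniilidis [8] minimise its worst case over the correlations by convex optimisation. The latter also run their fusion recursively in simulations, with a matrix that bounds only the trace of the error covariance.

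Regarding stability, CI filters with suitable positive weights are bounded under collective observability and connectivity [9]–[11]. The closest negative result that we know is by Ajgl *et al.* [12], who show that optimising the CI bound at one step need not optimise later bounds. That result concerns a loss of performance within the CI family. We are not aware of an earlier proof that square-error optimality forces divergence.

Our main contribution is a *tight trade-off between optimality and stability*. It concerns linear filters that are consistent and that store the Kalman covariance when one prediction dominates the others. At all other steps they may store any consistent matrix.

1. ECO-DKF is minimax optimal exactly when one prediction dominates. A positive certificate does not bound its loss (Proposition 1).
2. On a time-triggered tree with ten nodes and $A=2I_2$, every exactly optimal filter diverges (Theorem 1).
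3. On a time-triggered network with fourteen nodes, every filter within a factor $1+\varepsilon$ of optimality reaches a true error of $1/(200\varepsilon)$ (Theorem 2).
4. A local filter achieves the factor $1+\varepsilon$ with error $O(1/\varepsilon)$, under network-observability, periodic joint connectivity and $\operatorname{rank}A^2=\operatorname{rank}A$ (Theorem 3).

The lower bounds come from fusing two predictions with almost equal covariances. To save a bounded amount of error, the optimal fusion mixes a poorly known coordinate into a well known one. A consistent node must then declare both coordinates poorly known, and the rest of the network discards its estimate.

## II. Problem Formulation

As in [2], the target and the $N$ sensors follow

$$x(k+1)=Ax(k)+w(k),\qquad z_i(k)=H_ix(k)+v_i(k),$$

with $x\in\mathbb R^n$ and independent white Gaussian noises of covariances $Q\succ0$ and $R_i\succ0$. Some nodes may have no sensor. The system is *network-observable* if $(A,[H_1^T,\dots,H_N^T]^T)$ is observable.

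The set $\mathcal J_i(k)$ contains $i$ and the nodes that $i$ hears at instant $k$. These sets do not depend on the noises. A network is *time-triggered* if all links of a fixed graph are used at every instant. It has *Periodic Joint Connectivity* (PJC) if, for some $T$, the union of any $T$ consecutive graphs is strongly connected.

Node $i$ stores an estimate $\hat x_i$ and a matrix $\hat P_i\succ0$. Its initial error has zero mean, has covariance at most $\hat P_i(0)$, and is independent of the noises. The predictions are

$$\bar x_i(k)=A\hat x_i(k-1),\qquad \bar P_i(k)=A\hat P_i(k-1)A^T+Q. \tag{1}$$

A *step* is the update of one node at one instant, and we omit both indices when possible. The node has the predictions and measurements of all $j\in\mathcal J$. Stack the measurements as $z=Hx+v$, with noise covariance $R$, and let $Y=H^TR^{-1}H$. A linear unbiased update is

$$\hat x=\sum_{j\in\mathcal J}K_j\bar x_j+Lz,\qquad \sum_{j\in\mathcal J}K_j+LH=I. \tag{2}$$

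Its error is $\eta=\sum_jK_j\bar\eta_j+Lv$, where $\bar\eta_j=\bar x_j-x$. For $P\succeq0$, write the Kalman update as

$$W_P=HPH^T+R,\qquad L_P=PH^TW_P^{-1},\qquad \Phi(P)=P-L_PW_PL_P^T.$$

If there are no measurements, then $\Phi(P)=P$.

**Definition 1.** A joint law of the $\bar\eta_j$ is *admissible* if they have zero mean, are independent of $v$, and satisfy $\operatorname{Cov}(\bar\eta_j)\preceq\bar P_j$. A step is *consistent* if $\hat P\succeq\operatorname{Cov}(\eta)$ under every admissible law.

**Definition 2.** The *cost* of the gains in (2) is the maximum of $\mathrm E\|\eta\|^2$ over admissible laws. Let $t$ be the minimum cost. A step is *$\varepsilon$-optimal* if its cost is at most $(1+\varepsilon)t$.

**Definition 3.** A step is *nested* if some $l\in\mathcal J$ has $\bar P_l\preceq\bar P_j$ for all $j\in\mathcal J$. A filter is *tight* if it stores $\hat P=\Phi(\bar P_l)$ at every nested step.

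Let $\mathcal F(\varepsilon)$ be the class of tight filters of the form (1)–(2) whose steps are all consistent and $\varepsilon$-optimal. Their gains and stored matrices do not depend on the measured values. They may depend on anything else, including the time and the whole network model.

**Problem 1.** Find the least peak error $\sup_{i,k}\mathrm E\|\hat x_i(k)-x(k)\|^2$ over $\mathcal F(\varepsilon)$. Here the expectation is under the true law of the system.

**Remark 1.** Under unknown correlations, the data of a node do not determine its square error. Definition 2 resolves this as in [7], [8]. Our results do not concern the alternative objective of minimising $\operatorname{Tr}\hat P$.

Tightness limits how far a filter can move its own benchmark $t$ by inflating the stored matrices. The class $\mathcal F(0)$ is not empty: the cost is continuous and coercive in the gains, and $tI$ is consistent for any minimiser.

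## III. A Nearly Optimal DKF Algorithm

The algorithm combines two estimates. The first is uniform CI:

$$\Omega=\Big(\frac1{|\mathcal J|}\sum_j\bar P_j^{-1}+Y\Big)^{-1},\qquad x^{c}=\Omega\Big(\frac1{|\mathcal J|}\sum_j\bar P_j^{-1}\bar x_j+H^TR^{-1}z\Big). \tag{3}$$

The second is a minimax estimate. With $K=[K_j]_{j\in\mathcal J}$, consider

$$\min_{K,L,Z_j}\ \sum_j\operatorname{Tr}(Z_j\bar P_j)+\operatorname{Tr}(LRL^T)\quad\text{s.t.}\quad K^TK\preceq\text{block-diag}(Z_j),\quad \sum_jK_j+LH=I, \tag{4}$$

$$\max_P\ \operatorname{Tr}\Phi(P)\quad\text{s.t.}\quad 0\preceq P\preceq\bar P_j\quad\forall j\in\mathcal J. \tag{5}$$

Schur complements turn both problems into Semi-Definite Programs (SDPs). Lemma 2 shows that both have value $t$.

**Algorithm 1** (one step, with $0<\varepsilon\le1$).

1. Predict with (1) and exchange messages.
2. If the step is nested, apply the Kalman update to a dominating prediction and stop.
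3. Find feasible points of (4) and (5) whose values $\overline t$ and $\underline t$ satisfy $\overline t\le(1+\varepsilon/2)\underline t$. Let $x^{o}$ be the estimate given by the gains from (4).
4. Let $\Pi$ be the orthogonal projector onto the eigenspaces of $\Omega$ with eigenvalue at most $\theta=\varepsilon\underline t/(2n)$.
5. Store
$$\hat x=\Pi x^{c}+(I-\Pi)x^{o},\qquad \hat P=2\Pi\Omega+2\overline t\,(I-\Pi).$$

Thus CI is used in the well known directions, where it adds little to the total error. The measurements enter (5) only through $Y$, so the information-form messages of [2] suffice. No knowledge of the topology is needed.

## IV. Certifiable Square Error Bounding

We first derive two lemmas on a single step. Minimax fusion by SDP is due to [7], and common errors and inner ellipsoids appear in ellipsoidal intersection [13]. We include proofs of the forms that we need.

**Lemma 1.** *Let $P$ be feasible in (5). For any gains in (2), some admissible law gives*

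$$\operatorname{Cov}(\eta)=\Phi(P)+(L-L_P)W_P(L-L_P)^T+\sum_jK_j(\bar P_j-P)K_j^T. \tag{6}$$

*Consequently:*

1. *$t\ge\operatorname{Tr}\Phi(P)$, and every consistent step has $\hat P\succeq\Phi(P)$.*
2. *At a nested step, $t=\operatorname{Tr}\Phi(\bar P_l)$. A consistent tight filter has $L=L_{\bar P_l}$ and $K_j(\bar P_j-\bar P_l)=0$ for all $j$.*

*Proof.* Take $\bar\eta_j=d+d_j$, with independent zero-mean terms of covariances $P$ and $\bar P_j-P$. Then $\eta=(I-LH)d+Lv+\sum_jK_jd_j$. Completing the square in $L$ gives (6), and statement 1 follows.

At a nested step, take $P=\bar P_l$. The Kalman update of $\bar x_l$ attains the lower bound on $t$. If $\Phi(P)$ is consistent, then all other terms in (6) vanish. ∎

**Lemma 2.** *Problems (4) and (5) both have value $t$.*

*Proof.* The joint covariances of admissible laws form the compact convex set of $\Gamma\succeq0$ with $\Gamma_{jj}\preceq\bar P_j$. The cost is the maximum of $\operatorname{Tr}(K\Gamma K^T)+\operatorname{Tr}(LRL^T)$ over this set. For fixed gains, this is a strictly feasible SDP whose dual is the minimisation over $Z_j$ in (4). Hence (4) has value $t$.

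The square error is convex in the gains and affine in $\Gamma$. By the minimax theorem [14], there is an admissible law under which all gains have square error at least $t$. Under this law, fix $l\in\mathcal J$, and let $d$ be $\bar\eta_l$ minus its linear least-squares prediction from the differences $\bar\eta_j-\bar\eta_l$.

Then $d=\sum_jS_j\bar\eta_j$ for matrices with $\sum_jS_j=I$. Moreover, $d$ is uncorrelated with every $\bar\eta_j-d$, so $P=\operatorname{Cov}(d)$ is feasible in (5). The gains $K_j=(I-L_PH)S_j$ and $L=L_P$ have square error $\operatorname{Tr}\Phi(P)$ under this law. Thus $t\le\operatorname{Tr}\Phi(P)$, and Lemma 1 gives the reverse inequality. ∎

Recall that CI with convex weights $\lambda_j$ uses

$$\hat P=\Big(\sum_j\lambda_j\bar P_j^{-1}+Y\Big)^{-1},\qquad K_j=\lambda_j\hat P\bar P_j^{-1},\qquad L=\hat PH^TR^{-1}. \tag{7}$$

It is consistent [5], because convexity gives $\operatorname{Cov}(\sum_j\lambda_j\bar P_j^{-1}\bar\eta_j)\preceq\sum_j\lambda_j\bar P_j^{-1}$.

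ECO-DKF is (7) with weights that minimise $\operatorname{Tr}(\bar S^{-1})$, where $\bar S=\sum_j\lambda_j\bar P_j^{-1}$. Let $X^*$ maximise $\operatorname{Tr}X$ subject to $X\succeq0$ and $\operatorname{Tr}(X\bar P_j^{-1})\le1$ for all $j$. The certificate of [2, Proposition 1] is positive if $X^*$ has rank one and $\operatorname{Tr}(X^*)\lambda_{\min}(\bar S)=1$.

**Proposition 1.** *ECO-DKF is tight, and its step is $0$-optimal if and only if the step is nested. Over certified steps with $n=|\mathcal J|=2$, the ratio of its cost to $t$ is unbounded.*

*Proof.* At a nested step, all weights give $\bar S\preceq\bar P_l^{-1}$, so the optimal weights give equality. ECO-DKF then stores $\Phi(\bar P_l)$, and consistency bounds its cost by $t$.

Conversely, let the step be $0$-optimal and let $P$ solve (5). By (6), $K_j(\bar P_j-P)=0$ for all $j$. Some $\lambda_j$ is positive, and the corresponding $K_j$ in (7) is invertible. Hence $\bar P_j=P$, and the step is nested.

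Finally, for $s\ge2$, take

$$\bar P_1=\operatorname{diag}(2s^2,s),\qquad \bar P_2=\operatorname{diag}(4s^2,1),\qquad Y=\operatorname{diag}(1,0).$$

With $\lambda_1=1-\lambda_2$, the derivative of $\operatorname{Tr}(\bar S^{-1})$ at $\lambda_2=0$ is $\operatorname{Tr}\bar P_1-\operatorname{Tr}(\bar P_1^2\bar P_2^{-1})=s>0$. By convexity, ECO-DKF selects the first prediction. The unique maximiser $X^*=\operatorname{diag}(2s^2,0)$ gives a positive certificate. The cost is at least $s$, whereas $t\le\operatorname{Tr}\Phi(\bar P_2)\le2$. ∎

Thus, in the sense of Definition 2, the optimality stated in [2, Theorem 2] holds only at nested steps. Algorithm 1 has a guarantee at every step.

**Proposition 2.** *Algorithm 1 belongs to $\mathcal F(\varepsilon)$, and each of its steps satisfies*

$$\hat P\preceq3tI,\qquad \Omega^{-1}\preceq2\hat P^{-1}+\frac{3n}{\varepsilon t}I. \tag{8}$$

*Proof.* At a nested step, the update is consistent, tight and optimal. Moreover, $\operatorname{Tr}\hat P=t$ and $\hat P\preceq\Omega$, which imply (8).

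At any other step, the error is the sum of the orthogonal vectors $\Pi(x^c-x)$ and $(I-\Pi)(x^o-x)$. Their covariances are at most $\Pi\Omega$ and $\overline t(I-\Pi)$ under every admissible law. The cost is therefore at most

$$n\theta+\overline t\le(1+\varepsilon)\underline t\le(1+\varepsilon)t.$$

The two feasible points of line 3 certify this bound locally. Consistency follows from $\operatorname{Cov}(a+b)\preceq2\operatorname{Cov}(a)+2\operatorname{Cov}(b)$.

Since $\theta\le\overline t\le3t/2$, the first bound in (8) holds. On the range of $\Pi$ we have $\Omega^{-1}=2\hat P^{-1}$. On its complement, $\Omega^{-1}\preceq I/\theta$, and $\theta\ge\varepsilon t/(3n)$. ∎

## V. Stability and Optimality

Both networks in this section are undirected, connected and time-triggered, as in [2, Theorems 1 and 2].

### A. Exact optimality forces divergence

Let $n=2$, $A=2I$ and $Q=I$. For each side $a\in\{1,2\}$, take the path

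$$s_a^+\ -\ r_a^+\ -\ f_a\ -\ r_a^-\ -\ s_a^-,$$

and join $f_1$ to $f_2$. The nodes $s_a^\pm$ measure coordinate $a$ with noise variance $5/4$. The others have no sensor. This tree is network-observable.

For each $a$ and each sign, $s_a^\pm$ and $r_a^\pm$ share an initial estimate. Its stored and true error covariance is $\begin{bmatrix}1&\pm1/4\\ \pm1/4&1\end{bmatrix}$. The nodes $f_a$ start with $\hat P=2I$.

**Theorem 1.** *On this network, every filter in $\mathcal F(0)$ has $\mathrm E\|\hat x_i(k)-x(k)\|^2\ge4^k$ at all four sensors and all $k$. Its noiseless error dynamics are unstable.*

*Proof.* The KF that uses only the sensor $s_1^\pm$ has covariance

$$\Lambda_1^\pm(k)=\begin{bmatrix}1&\pm\delta_k\\ \pm\delta_k&\tau_k\end{bmatrix},\qquad \delta_{k+1}=\tfrac45\delta_k,\qquad \tau_{k+1}=4\tau_k+1-\tfrac{64}{25}\delta_k^2,$$

with $\delta_0=1/4$ and $\tau_0=1$. Hence $0<\delta_k\le1/4$ and $4\tau_k\le\tau_{k+1}\le4\tau_k+1$. Exchanging the coordinates gives $\Lambda_2^\pm(k)$. We prove the following by induction.

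- (i) The nodes $s_a^\pm$ and $r_a^\pm$ hold the estimate of the KF that uses only $s_a^\pm$, and store $\Lambda_a^\pm(k)$.
- (ii) $\hat P_{f_b}(k)\succ\Lambda_a^\pm(k)$ for all $a,b$ and both signs.

Both hold at $k=0$. Assume them at $k$, and write $\delta=\delta_k$ and $\tau=\tau_k$.

The next steps of $s_a^\pm$ and $r_a^\pm$ are nested, and their only measurement is that of $s_a^\pm$. By Lemma 1, they use the Kalman gain, and the relay gives zero gain to $f_a$. This proves (i) at $k+1$.

By symmetry, it suffices to prove (ii) for $f_1$, which receives no measurement. Define

$$G=\operatorname{diag}(5-4\delta,\ 4\tau+1-4\delta),\qquad u_\pm=(1,\pm1)^T/\sqrt2 .$$

The predictions of its two relays have covariances $\bar P_\pm=G+8\delta\,u_\pm u_\pm^T$. By (ii), $\bar P_{f_1}$ and $\bar P_{f_2}$ are strictly larger than $G$. Consider the gains

$$K_+=u_-u_-^T,\qquad K_-=u_+u_+^T,\qquad K_{f_1}=K_{f_2}=0. \tag{9}$$

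Their ranges are orthogonal, so their cost is $u_-^T\bar P_+u_-+u_+^T\bar P_-u_+=\operatorname{Tr}G$. Lemma 1 gives $t=\operatorname{Tr}G$. By (6), any optimal gains satisfy $K_{f_1}=K_{f_2}=0$ and $K_\pm u_\pm=0$. Since they sum to $I$, they equal (9).

Let $\gamma=u_\mp^T\bar P_\pm u_\mp=2\tau+3-4\delta$. Take any $\Gamma\succeq0$ with $u_\pm^T\Gamma u_\pm\le\gamma$. Draw $\zeta\sim\mathcal N(0,\Gamma)$, and set

$$\bar\eta_\pm=\gamma^{-1}\bar P_\pm u_\mp u_\mp^T\zeta,\qquad \bar\eta_{f_1}=\bar\eta_{f_2}=0 .$$

This law is admissible, because $\gamma^{-1}\bar P_\pm u_\mp u_\mp^T\bar P_\pm\preceq\bar P_\pm$ by Cauchy–Schwarz. Under (9), the fused error is $\zeta$. Consistency therefore forces

$$\hat P_{f_1}(k+1)\succeq\Gamma\quad\text{whenever }\Gamma\succeq0\text{ and }u_\pm^T\Gamma u_\pm\le\gamma. \tag{10}$$

Let $\Gamma$ be any of the four matrices $\Lambda_a^\pm(k+1)+I/2$. For $u\in\{u_+,u_-\}$,

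$$u^T\Gamma u\le\tfrac12(1+\tau_{k+1})+\delta_{k+1}+\tfrac12\le2\tau+\tfrac32+\delta\le\gamma .$$

Thus (10) proves (ii) at $k+1$.

By (i), the true error variance of each sensor in its unmeasured coordinate is $\tau_k\ge4^k$. Without noise, an initial error in that coordinate, shared by the sensor and its relay, doubles at every instant. ∎

### B. Approximate optimality costs $\Omega(1/\varepsilon)$

The preceding proof needs the gains (9) exactly. We now build a network that tolerates perturbed gains. It also gives all nodes the same initial condition.

The state is $x=(p,y,q)$, with each block in $\mathbb R^2$, and

$$\begin{aligned}p(k+1)&=2p(k)+w_1(k)+11w_2(k),\\ y(k+1)&=w_2(k),\\ q(k+1)&=14p(k)+w_3(k).\end{aligned}$$

The noises $w_1,w_2,w_3$ are independent, with covariances $79I$, $I$ and $672I$. Thus $Q\succ0$ and $\operatorname{Tr}Q=1746$. We have $A=BC$, where

$$B=[2I\ \ 0\ \ 14I]^T,\qquad C=[I\ \ 0\ \ 0].$$

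In particular, $A^2=2A$.

Each side $a\in\{1,2\}$ contains a triangle $\{s_a^0,s_a^+,s_a^-\}$, two paths $s_a^\pm-r_a^\pm-f_a$, and an edge $f_a-h_a$. The edge $f_1-f_2$ joins the sides. Let $g_1^\pm=(10,\pm1)^T$ and $g_2^\pm=(\pm1,10)^T$. The only sensors are the following.

| Node | Measures | Noise variance |
|---|---|---|
| $s_a^0$ | $p_a$ | $94/93$ |
| $s_a^\pm$ | $(g_a^\pm)^Ty$ | $20$ |
| $h_a$ | $q_a$ | $112$ |

The stacked sensor matrix has rank six, so the system is network-observable. All nodes share an initial estimate whose stored and true error covariance is $I$.

**Theorem 2.** *On this network, for every $\varepsilon>0$, every filter in $\mathcal F(\varepsilon)$ and every triangle node $i$,*

$$\sup_k\mathrm E\|\hat x_i(k)-x(k)\|^2\ge\frac1{200\,\varepsilon}.$$

*For $\varepsilon=0$, the error at every instant $k\ge1$ is at least $4^{k+3}-63$.*

*Proof.* Let $X_i=C\hat P_iC^T$. The next prediction of node $i$ has covariance $BX_iB^T+Q$, so predictions are ordered as the matrices $X_i$ are. We write the formulas for side 1, with $g^\pm=g_1^\pm$. Side 2 follows by exchanging coordinates.

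*1) Kalman updates.* For each node, let $\Psi(X)=C\Phi(BXB^T+Q)C^T$. A triangle node has the three measurements of its triangle. The relay $r_1^\pm$ has only that of $s_1^\pm$. The nodes $f_1$ and $h_1$ have only that of $h_1$. For $X=\operatorname{diag}(\alpha,\beta)$, their respective maps are

$$\begin{aligned}\Psi_s(X)&=\operatorname{diag}\Big(\big(\tfrac1{4\alpha+90}+\tfrac{93}{94}\big)^{-1},\ 4\beta+189\Big),\\ \Psi_\pm(X)&=4X+200I-g^\pm(g^\pm)^T,\\ \Psi_f(X)&=\operatorname{diag}\Big(\tfrac{16\alpha}{\alpha+4}+200,\ 4\beta+200\Big).\end{aligned}$$

Indeed, the two measurements of $y$ together reduce its covariance to $\operatorname{diag}(1/11,10/11)$. Each of them has variance $121$, and covariance $11g^\pm$ with the prediction error of $p$, up to sign. The measurement of $h_1$ is equivalent to observing the previous $p_1$ with variance $(672+112)/14^2=4$.

*2) The invariant.* Put $\tau_k=4^{k+3}-63$, so that $\tau_0=1$ and $\tau_{k+1}=4\tau_k+189$. Define

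$$\Lambda_1(k)=\operatorname{diag}(1,\tau_k),\qquad G_1(k)=\operatorname{diag}(4,\tau_k+9),\qquad D_1(k)=\operatorname{diag}(104,\tau_k+10).$$

Note that $D_1-G_1=\frac12\big(g^+(g^+)^T+g^-(g^-)^T\big)$. Let $\mathcal I(k)$ be the following statement for both sides $a$.

- (i) The triangle nodes hold the estimate of the KF that uses only their three sensors, and have $X=\Lambda_a(k)$.
- (ii) $X_{r_a^\pm}=G_a(k)+g_a^\mp(g_a^\mp)^T$.
- (iii) $X_j\succeq D_a(k)$ for $j\in\{h_a,f_1,f_2\}$.

At $k=1$, all predictions coincide, so every node performs a Kalman update. Since $\tau_1=193$ and $\Psi_f(I)=\operatorname{diag}(203.2,204)$, the statement $\mathcal I(1)$ holds.

Assume $\mathcal I(k)$. The next steps of the triangle nodes and relays are nested, because every input from outside the triangle has $X_j\succeq G_1(k)\succ\Lambda_1(k)$. For each such input, Lemma 1 gives $K_jB=0$. All predictions lie in the range of $B$, so the result is the Kalman update of the triangle's prediction. Hence (i) and (ii) hold at $k+1$, for any $\varepsilon$.

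Write $\tau=\tau_k$. All inputs of $f_1$ and $h_1$ have $X_j\succeq G_1(k)$. By Lemma 1, both nodes obtain

$$X(k+1)\succeq\Psi_f(G_1(k))=\operatorname{diag}(208,4\tau+236)\succeq D_1(k+1).$$

To obtain $\mathcal I(k+1)$, it remains to show

$$X_{f_1}(k+1)\succeq D_2(k+1)=\operatorname{diag}(4\tau+199,104). \tag{11}$$

We prove this under the condition

$$20000\cdot4^{k+3}\,\varepsilon\le1. \tag{12}$$

*3) The minimum cost at $f_1$.* Let $P=BG_1(k)B^T+Q$ and $F=I-L_PH$. Here $HB=(14,0)$ and $W_P=1568$. The only nonzero entries of $L_P$ are $1/14$ in position $p_1$ and $13/14$ in position $q_1$. Therefore

$$\varphi_\pm:=FBg^\pm=(10,\pm2,0,0,10,\pm14)^T,\qquad \varphi_+^T\varphi_-=0.$$

Update the prediction of $r_1^\pm$ with the gain $L_P$. By (ii), the resulting error covariance is at most $\Phi(P)+\varphi_\mp\varphi_\mp^T$. Combine the component along $\varphi_+$ of the estimate from $r_1^+$ with the component orthogonal to $\varphi_+$ of the estimate from $r_1^-$. This removes both rank-one terms, so the cost is at most $\operatorname{Tr}\Phi(P)$. With Lemma 1,

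$$t=\operatorname{Tr}\Phi(P)\le\operatorname{Tr}P=200(\tau+13)+1746\le200\cdot4^{k+3}.$$

*4) The gains of an $\varepsilon$-optimal step.* Let $K_\pm$ be the gains of the relays, and let $\mathcal O=\{h_1,f_1,f_2\}$. Taking the trace in (6) and using (ii), (iii) and (12),

$$1568\|L-L_P\|^2+\|K_+Bg^-\|^2+\|K_-Bg^+\|^2+\frac12\sum_{j\in\mathcal O}\big(\|K_jBg^+\|^2+\|K_jBg^-\|^2\big)\le\varepsilon t\le\frac1{100}. \tag{13}$$

Let $M_j=CK_jB$. The constraint in (2) gives

$$\sum_jM_jg^\pm=(10,\pm2)^T-140\,C(L-L_P).$$

Put $e_2=(0,1)^T=(g^+-g^-)/2$. Then

$$2M_+e_2-(10,2)^T=-140\,C(L-L_P)-M_+g^--M_-g^+-\sum_{j\in\mathcal O}M_jg^+ .$$

By Cauchy–Schwarz and (13), the squared norm of the right side is at most

$$\frac1{100}\Big(\frac{140^2}{1568}+1+1+3\cdot2\Big)=0.205<\frac14 .$$

The same computation for $M_-$, using the equation for $g^-$, gives

$$\|M_\pm e_2-(\pm5,1)^T\|\le1/4 .$$

Let $V=[M_+e_2\ \ M_-e_2]$, and let $V_0$ have columns $(5,1)^T$ and $(-5,1)^T$. Then $V_0V_0^T=\operatorname{diag}(50,2)$ and $\|V-V_0\|\le\sqrt2/4$. Hence $\|V^Tc\|\ge\frac34\|V_0^Tc\|$ for every $c$, and $VV^T\succeq\operatorname{diag}(28,1)$.

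*5) Consistency.* Take $\bar\eta_\pm=\sqrt{\tau+9}\,Be_2\zeta_\pm$, with independent standard normal $\zeta_\pm$, and let the other prediction errors vanish. This law is admissible by (ii). Therefore

$$X_{f_1}(k+1)\succeq(\tau+9)VV^T\succeq\operatorname{diag}(28\tau+252,\ \tau+9).$$

Since $\tau\ge193$, this proves (11).

*6) The true error.* If $\varepsilon=0$, then $\mathcal I(k)$ holds for all $k\ge1$, and (i) gives the claim.

Otherwise, let $k\ge1$ be the first index that violates (12). Then $\mathcal I(k)$ holds, and (i) also holds at $k+1$. The innovations of the triangle at $k+1$ are independent of $w_3(k)$ and of its error in $p_2(k)$. Its true error variance in $q_2(k+1)$ is therefore

$$196\tau_k+672\ge147\cdot4^{k+3}>\frac{147}{20000\,\varepsilon}>\frac1{200\,\varepsilon}.\qquad∎$$

**Remark 2.** Theorem 2 remains true if the nodes exploit the fact that their predictions share the same process noise, so that only laws of the form $\bar\eta_j=A\eta_j-w$ are admissible. The laws taken from Lemma 1 in its proof have this form. Adding $-w$ to the law in part 5 only enlarges the fused covariance.

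## VI. Stability under Periodic Joint Connectivity

We now match the lower bound. The result covers time-triggered communication and any noise-independent trigger that ensures PJC. Its rank condition holds for every invertible $A$ and for both networks of Section V.

**Theorem 3.** *Assume network-observability, PJC with period $T$, and $\operatorname{rank}A^2=\operatorname{rank}A$. There is a constant $\kappa$, depending only on the system, the sensors, $N$, $T$ and the initial matrices, such that Algorithm 1 satisfies*

$$\mathrm E\|\hat x_i(k)-x(k)\|^2\le\operatorname{Tr}\hat P_i(k)\le\kappa/\varepsilon$$

*for all $i$, all $k$ and all $0<\varepsilon\le1$. Its noiseless error dynamics are globally exponentially stable.*

*Proof.* By induction, the true law is admissible at every step, which gives the first inequality. By (8), the second follows from a bound $t_i(k)=O(1/\varepsilon)$. Constants in $O(\cdot)$ depend only on the data listed in the statement.

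*1) Backward walks.* Let $\nu=(N-1)T+n$. Fix a node $i$ and an instant $k>\nu$. A *walk* is a sequence $i_0=i,i_1,\dots,i_\nu$ with $i_{s+1}\in\mathcal J_{i_s}(k-s)$. By PJC, the set of reachable nodes grows every $T$ instants until it contains all nodes. Thus each node $j$ has a walk with $i_s=j$ for all $s\ge\nu-n$.

On a walk, let $t_s$, $\Omega_s$ and $\hat P_s$ refer to node $i_s$ at instant $k-s$. Keeping a single prediction is a valid update, so (8) gives

$$t_s\le\operatorname{Tr}(A\hat P_{s+1}A^T+Q)\le3\|A\|_F^2\,t_{s+1}+\operatorname{Tr}Q .$$

Hence $1+t_s\le b(1+t_{s+1})$ for a constant $b\ge1$. The same inequality, applied to a node's own prediction, bounds $t$ by a constant during the first $\nu$ instants.

Let $0<\delta<1$, and suppose that

$$1+t_i(k)>b^\nu\Big(1+\frac{3n}{\varepsilon\delta}\Big). \tag{14}$$

We derive a contradiction for a small $\delta$ that does not depend on $\varepsilon$. On every walk, $t_s\ge3n/(\varepsilon\delta)$, so (8) gives

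$$\Omega_s^{-1}\preceq2\hat P_s^{-1}+\delta I. \tag{15}$$

Also, $\operatorname{Tr}\Omega_0\ge t_0$, because CI is consistent. There is therefore a unit vector $\zeta_0$ with $\zeta_0^T\Omega_0^{-1}\zeta_0\le\delta$.

*2) Tracing the poorly known direction backwards.* Fix a walk. For $s<\nu$, define

$$c_s=(A\hat P_{s+1}A^T+Q)^{-1}\zeta_s,\qquad \zeta_{s+1}=\hat P_{s+1}A^Tc_s,\qquad \omega_s=Qc_s .$$

Put $\sigma_s=\zeta_s^T\Omega_s^{-1}\zeta_s$. Then $\zeta_s=A\zeta_{s+1}+\omega_s$, and (3) gives

$$\zeta_{s+1}^T\hat P_{s+1}^{-1}\zeta_{s+1}+\omega_s^TQ^{-1}\omega_s=\zeta_s^Tc_s\le N\sigma_s .$$

Together with (15), this yields

$$\|\omega_s\|^2\le N\|Q\|\sigma_s,\qquad \sigma_{s+1}\le2N\sigma_s+\delta\|\zeta_{s+1}\|^2. \tag{16}$$

By the rank condition, $A$ is a bijection of its range. Call the inverse of this bijection $A^\#$. The vectors $\chi_s=\zeta_s-\omega_s$ lie in that range, and for $s\le\nu-2$ they satisfy

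$$\chi_{s+1}=A^\#(\chi_s-A\omega_{s+1}). \tag{17}$$

We claim that $\|\zeta_s\|=O(1)$ and $\sigma_s=O(\delta)$ for $s\le\nu-1$. This holds at $s=0$. If it holds at $s\le\nu-2$, then (16) gives $\|\chi_s\|=O(1)$ and $\|\omega_{s+1}\|=O(\sqrt\delta)(1+\|\zeta_{s+1}\|)$. By (17),

$$\|\zeta_{s+1}\|\le O(1)+O(\sqrt\delta)\|\zeta_{s+1}\| .$$

For small $\delta$, this bounds $\zeta_{s+1}$, and (16) then bounds $\sigma_{s+1}$. The claim follows.

*3) Observability.* Let $\bar\chi$ be the orthogonal projection of $\zeta_0$ onto the range of $A$. It does not depend on the walk. Since $\omega_s=O(\sqrt\delta)$, equation (17) gives

$$\|\bar\chi\|\ge1-O(\sqrt\delta),\qquad \zeta_s=(A^\#)^s\bar\chi+O(\sqrt\delta)\quad(s\le\nu-1).$$

Put $\xi=(A^\#)^{\nu-1}\bar\chi$. On the walk chosen for node $j$, we have $\Omega_s^{-1}\succeq H_j^TR_j^{-1}H_j$ for $s\ge\nu-n$. Taking $s=\nu-1-l$, we obtain

$$H_jA^l\xi=H_j\zeta_s+O(\sqrt\delta)=O(\sqrt\delta),\qquad l=0,\dots,n-1 .$$

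This holds for every sensor $j$, so network-observability gives $\xi=O(\sqrt\delta)$. Then $\bar\chi=A^{\nu-1}\xi=O(\sqrt\delta)$, which is impossible for small $\delta$. Hence (14) fails for a constant $\delta$, and $t_i(k)=O(1/\varepsilon)$.

*4) Exponential stability.* The stored matrices are bounded and $Q\succ0$. There is therefore $0<\mu<1$, depending on $\varepsilon$, with $A\hat P_j(k-1)A^T\preceq\mu\bar P_j(k)$ for all $j$ and $k$.

Suppose that the noiseless errors satisfy $\eta_j\eta_j^T\preceq\gamma\hat P_j$ at instant $k-1$, for all $j$ and some $\gamma>0$. The vectors $A\eta_j/\sqrt{\gamma\mu}$, multiplied by one common fair sign, form an admissible law. Consistency gives $\eta_i\eta_i^T\preceq\gamma\mu\hat P_i$ at instant $k$. Iterating proves exponential decay. ∎

Theorems 2 and 3 solve Problem 1 on the second network, up to a constant factor.

**Corollary 1.** *On the network of Theorem 2, as $\varepsilon\to0$,*

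$$\inf_{\mathcal F(\varepsilon)}\ \sup_{i,k}\ \mathrm E\|\hat x_i(k)-x(k)\|^2=\Theta(1/\varepsilon).$$

*No network satisfying the assumptions of Theorem 3 has a larger order.*

Both networks of Section V admit a stable filter, for instance Algorithm 1 with $\varepsilon=1$. Their divergence under $\mathcal F(0)$ is therefore caused by the demand for exact optimality.

## VII. Illustrative Results

A single step shows the size of the effect. Fuse two predictions without measurements, where

$$\bar P_\pm=\begin{bmatrix}5&\pm1\\ \pm1&\beta\end{bmatrix},\qquad \beta\ge20/\varepsilon .$$

As in Theorem 1, the unique optimal gains are those in (9), and $t=\beta+3$. The argument for (10) applies with $\gamma=t/2$ and $\Gamma=\operatorname{diag}(t,0)$. In Algorithm 1, with the SDPs solved exactly, $\Omega=\operatorname{diag}(5-1/\beta,\ \beta-1/5)$, and $\Pi$ selects the first coordinate.

| Fusion | Cost | Stored variance of $x_1$ |
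|---|---|---|
| Keep one prediction | $\beta+5$ | $5$ |
| Exact optimum, with any consistent matrix | $\beta+3$ | at least $\beta+3$ |
| Algorithm 1 | at most $\beta+8$ | less than $10$ |

The exact optimum saves two units of error, whatever the value of $\beta$. In exchange, the variance that it can guarantee for $x_1$ rises from $5$ to more than $\beta$.

## VIII. Conclusions

For linear, consistent and tight DKFs, minimax square-error optimality at every step does not allow a general stability guarantee. Relaxing optimality by a factor $1+\varepsilon$ restores stability under the assumptions of Theorem 3. The resulting peak error is $O(1/\varepsilon)$, and a fixed network shows that this order cannot be improved.

Three questions remain open. For $\varepsilon>0$, our lower bound concerns the peak error and not the steady state. The lower bounds also use time-triggered communication, so they do not exclude a trigger that withholds messages to avoid harmful fusions. Finally, we do not know whether the rank condition in Theorem 3 is necessary.
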